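# Universal average-cost optimality in robust data-driven control of polytopic time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline experiments at the vertices of a polytope can certify a controller against arbitrary parameter variation. Online data can lower its cost under the variation that actually occurs. We determine how far this cost can be lowered in the long run.

Assume exact state measurements, noise-free vertex data, and a certificate of $\ell_2$-gain $\gamma_0$ on the constraint set. For each $\gamma>\gamma_0$ we construct a single controller that satisfies the constraints and has gain at most $\gamma$ for all parameter and disturbance sequences. Suppose the noise is i.i.d. with a density and finite variance. Then, on every fixed parameter sequence, the average cost is at most that of any deterministic controller with the same guarantee, switched on at a typical time. If the parameters are stationary and ergodic and the noise support contains zero, our controller is optimal among all causal controllers with that guarantee started at rest, including those that know both laws.

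For a constant, unconstrained $n$-state plant in an identified polytope of dimension $p<n$, with centered isotropic noise of positive density, the LQR cost is attained once $\gamma$ exceeds $\sqrt{n/(n-p)}$ times the minimax gain. This factor is sharp. The cost results are asymptotic, and the construction is not computationally efficient.

## I. Introduction

Robust control of a polytopic linear difference inclusion (LDI) protects against every parameter trajectory [1]. The data informativity framework [2] allows such guarantees to be obtained from experiments. Since the actual trajectory is rarely the worst one, it is natural to use online data to improve performance while retaining the guarantee.

Sanchez, Fele and Limon [3] pursue this idea with offline vertex data and a rolling online window. At each step they select a gain certified for the whole LDI and tuned to the window. Their optimality analysis assumes no noise, a window that identifies the plant, and parameters that eventually stop moving. Its benchmark is the set of certified linear gains. Xie, Berberich and Allgöwer [4] prove stability and constraint satisfaction under known bounds on the variation, and show performance gains numerically.

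This leaves two questions. What is the least cost compatible with a robust guarantee for the whole LDI? Can one controller reach it without knowing how the parameters move?

Related theories answer parts of these questions. Mixed $H_2/H_\infty$ design treats known plants and linear controllers [5], [6]. For an unknown constant plant, there are worst-case gain bounds [7] and almost sure regret bounds using a fallback controller [8]. For unknown time-varying systems, bandit methods compete with linear state feedback [9] or with a finite pool of controllers [10]. These last results are the closest to ours. They neither preserve a prescribed gain nor compete with all causal controllers.

Here we answer both questions for the long-run average cost, under Assumptions 1 and 2 below. Theorem 1 gives one robust controller with a cost guarantee on every fixed parameter sequence. For stationary ergodic parameters and noise whose support contains zero, it is optimal among all equally robust controllers started at rest. The parameters may change at every step and need not be identifiable. No excitation, dwell time, variation bound or Markov structure is assumed. Theorem 2 evaluates the optimum for constant unconstrained plants and finds exactly when robustness costs nothing. Section VI shows that selecting among robustly stabilizing gains, by any rule, can be worse by an unbounded factor.

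Several tools are borrowed. Carrying unused dissipation forward appears in moving-horizon $H_\infty$ control [11]. Spending accumulated surplus under a worst-case constraint is used in finite games [12], [13]. Bandit selection of controllers over blocks follows [9], [10]. Our pairing of an individual-sequence benchmark with an ergodic one is modeled on universal coding [14].

*Paper organization:* Section II sets up the problem. Section III expresses robustness through measured data. Section IV constructs finite-horizon building blocks. Section V contains the main results, Section VI gives two examples, and Section VII concludes.

## II. Preliminaries

Consider
$$x_{k+1}=\theta_kz_k+w_k,\qquad \theta_k=[A_k\;B_k],\qquad z_k=(x_k,u_k)\in\mathbb R^{n+m}.\tag{1}$$
The disturbance lies in $\mathcal W=\{w:|w|\le\bar w\}$, where $0<\bar w\le\infty$. The constraint sets $\mathcal X,\mathcal U$ are closed, convex and contain the origin. The *unconstrained case* is $\mathcal X=\mathcal W=\mathbb R^n$, $\mathcal U=\mathbb R^m$. For $Q,R\succ0$, put
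$$\ell(z)=x^\top Qx+u^\top Ru,\qquad \ell_k=\ell(z_k),\qquad C_N=\sum_{k<N}\ell_k .$$

### A. Data-driven description

As in [3], each of finitely many vertices $v$ has a noise-free dataset $(X_+^v,X_-^v,U_-^v)$. No rank condition is imposed. Define
$$Z^v=\begin{bmatrix}X_-^v\\U_-^v\end{bmatrix},\qquad \Sigma^v=\{\theta:\theta Z^v=X_+^v\}\ne\emptyset,\qquad \Sigma^{\mathcal V}=\bigcup_v\Sigma^v .$$
All that is known of the parameters is $\theta_k\in\mathrm{Co}(\Sigma^{\mathcal V})$.

Let $\Pi$ be the orthogonal projector onto $\mathcal L=\bigcap_v\operatorname{im}Z^v$. The map $\theta\mapsto\theta\Pi$ sends $\mathrm{Co}(\Sigma^{\mathcal V})$ onto the compact polytope
$$\Theta=\mathrm{Co}\{X_+^v(Z^v)^\dagger\Pi\}_v .$$
As long as $z_k\in\mathcal L$, we may therefore take $\theta_k\in\Theta$. Define
$$\mathcal Z=\{z\in(\mathcal X\times\mathcal U)\cap\mathcal L:\ \Theta z+\mathcal W\subseteq\mathcal X\},\qquad \mathcal U(x)=\{u:(x,u)\in\mathcal Z\}.$$
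These sets are closed and convex.

### B. Robustness and performance

A *controller* is a sequence of Borel maps giving $u_k$ from $x_0,\dots,x_k$ and, possibly, an independent random seed. It is *admissible* if $u_k\in\mathcal U(x_k)$ for every history in $\mathcal X$. It starts *at rest* if $x_0=0$.

**Definition 1.** A controller is *$\gamma$-robust* if there is a function $\beta\ge0$, bounded on bounded sets, with the following property. For every $x_0\in\mathcal X$, every seed, and all sequences $\theta_k\in\mathrm{Co}(\Sigma^{\mathcal V})$ and $w_k\in\mathcal W$, the constraints hold and
$$C_N\le\beta(x_0)+\gamma^2\sum_{k<N}|w_k|^2\quad\text{for all }N.\tag{2}$$

The performance of a controller $\pi$ is $J(\pi)=\limsup_T C_T/T$. All probabilistic statements use the following assumption. Worst-case statements do not.

**Assumption 1.** The $w_k$ are i.i.d., independent of the parameters, with a density $f$ supported in $\mathcal W$ and $\omega:=\mathbb E|w_k|^2<\infty$.

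## III. Data informativity for robust performance

The *misfit* of an online sample relative to the offline data is
$$d_k=\operatorname{dist}(x_{k+1},\Theta z_k),\qquad D_N=\sum_{k<N}d_k^2 .$$
It measures the part of the transition that parameter variation cannot explain. When $z_k\in\mathcal L$, we have $d_k\le|w_k|$.

**Lemma 1.** A controller is $\gamma$-robust with function $\beta$ if and only if, along every trajectory, $z_k\in\mathcal Z$ for all $k$ and $C_N\le\beta(x_0)+\gamma^2D_N$ for all $N$.

*Proof.* Sufficiency follows from $d_k\le|w_k|$.

Conversely, if $z_k\notin\operatorname{im}Z^v$, then $\Sigma^vz_k=\mathbb R^n$. Thus $x_{k+1}$ can be arbitrarily large with $w_k=0$, contradicting robustness. Hence $z_k\in\mathcal L$, and the constraints force $z_k\in\mathcal Z$.

Now replace each $(\theta_k,w_k)$ by a pair that explains the same transition with a disturbance of norm $d_k$. This disturbance belongs to $\mathcal W$. The states and inputs are unchanged, so (2) gives the claim. ∎

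Projecting its inputs onto $\mathcal U(x_k)$ therefore makes a robust controller admissible without changing its trajectories. We always do so.

**Assumption 2.** There are $\gamma_0>0$, $M>1$ and Borel maps $V:\mathcal X\to[0,\infty)$ and $\kappa:\mathcal X\to\mathcal U$ such that, for all $x\in\mathcal X$, we have $V(x)\le Mx^\top Qx$, $z=(x,\kappa(x))\in\mathcal Z$, and
$$\ell(z)+V(\theta z+w)-V(x)\le\gamma_0^2|w|^2\qquad(\theta\in\Theta,\ w\in\mathcal W).\tag{3}$$

**Remark 1.** Suppose the data are informative for LDI stabilization in the sense of [3], with gain $K$ and Lyapunov matrix $P$. Then $(x,Kx)\in\mathcal L$ for all $x$, since otherwise the consistent closed-loop matrices would be unbounded. Inequality (3) holds with $\kappa(x)=Kx$, with $V$ a large multiple of $x^\top Px$, and with $\gamma_0$ large. Under constraints, one may take for $\mathcal X$ an admissible ellipsoid of [3], provided $\bar w$ is small enough.

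Without constraints, Assumption 2 loses nothing. This is a standard dynamic programming fact.

**Lemma 2.** In the unconstrained case, if a $\gamma_0$-robust controller exists, then Assumption 2 holds.

*Proof.* Put $V_0=0$ and
$$V_{N+1}(x)=\min_{u\in\mathcal U(x)}\ \sup_{\theta,w}\ \big[\ell(z)+V_N(\theta z+w)-\gamma_0^2|w|^2\big].$$
These functions are convex, homogeneous of degree two, and nondecreasing in $N$. As $V_N$ is the value of the $N$-step game, $V_N\le\beta$. The limit $V$ is thus finite, continuous and bounded by a quadratic form.

For fixed $x$, the sets of inputs at which the supremum is at most $V(x)$ are nonempty, compact, convex and nested in $N$. Every input in their intersection satisfies (3). This intersection has a closed graph in $x$, so its least-norm element is a Borel function $\kappa$. ∎

From now on, Assumption 2 holds and $\gamma>\gamma_0$. Put
$$g_k=\ell_k+V(x_{k+1})-V(x_k),\qquad \rho=1-\frac1M,\qquad \lambda=\frac{\gamma_0^2}{\gamma^2-\gamma_0^2}.$$
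Taking $w=0$ in (3) gives $\ell(x,\kappa(x))\le V(x)$. Hence $\kappa$ is locally bounded, $\kappa(0)=0$, and $V$ has bounded sublevel sets.

**Lemma 3.** At a step that uses $\kappa$,
$$g_k\le\gamma_0^2d_k^2,\qquad g_k\le\lambda(\gamma^2d_k^2-g_k),\qquad V(x_{k+1})\le\rho V(x_k)+\gamma_0^2|w_k|^2 .\tag{4}$$
There is a constant $L$ such that, at every admissible step,
$$g_k\le\gamma^2d_k^2+L(1+\ell_k).\tag{5}$$

*Proof.* Write $x_{k+1}=y+\hat w$ with $y\in\Theta z_k$ and $|\hat w|=d_k$. Applying (3) to this explanation gives the first inequality in (4). The second is a rearrangement. The third uses $\ell_k\ge V(x_k)/M$.

For (5), note that $|y|^2$ is at most a constant times $\ell_k$. If $\bar w<\infty$, use the quadratic bound on $V$. If $\bar w=\infty$, then (3) at $x=0$ gives $V(\cdot)\le\gamma_0^2|\cdot|^2$. Apply Young's inequality to $\gamma_0^2|y+\hat w|^2$. ∎

By (4), a deficit in the inequality of Lemma 1 can be repaid using $\kappa$, at a cost of at most $\lambda$ per unit. This suggests the penalized cost
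$$\Psi(C,D)=C+\lambda(C-\gamma^2D)_+,\qquad \Psi_N=\Psi(C_N,D_N).$$
The function $\Psi$ is Lipschitz, subadditive, nondecreasing in $C$ and nonincreasing in $D$. Moreover,
$$C_N\le\Psi_N\le(1+\lambda)C_N,\qquad\text{and}\qquad \Psi_N\le C_N+\lambda\beta(x_0)\ \text{ for $\gamma$-robust controllers.}\tag{6}$$

## IV. Finite-horizon plans and their robust execution

A *plan* $\varphi$ of length $N$ consists of bounded Borel sets $O_j\subset(\mathbb R^n)^{j+1}$ and bounded Borel maps $\varphi_j:O_j\to\mathbb R^m$, for $j<N$. If $(x_0,\dots,x_j)\in O_j$, it applies the projection of $\varphi_j(x_0,\dots,x_j)$ onto $\mathcal U(x_j)$. Otherwise it applies $\kappa(x_j)$.

A plan is *simple* if each $O_j$ is a finite union of rational boxes, on each of which $\varphi_j$ is a rational constant. There are countably many simple plans.

Put $G_j=\sum_{k<j}g_k$. By (4) and (5), there is a number $b_\varphi\ge0$ with
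$$G_j-\gamma^2D_j\le b_\varphi\qquad(j\le N)\tag{7}$$
on all trajectories. It depends on the plan only through $N$ and the bounds on $O_j,\varphi_j$. The *score* of a run is
$$S=\Psi(G_N,D_N)_+\le(1+\lambda)b_\varphi+\gamma^2\sum_{k<N}|w_k|^2 .\tag{8}$$

For an integer $\eta\ge1$, let $Y_\eta$ be the closure of $\{\theta(x,\kappa(x)):\theta\in\Theta,\ V(x)\le\eta\}$. It is compact, and $Y_\eta+\mathcal W\subseteq\mathcal X$. Write $\mathbb E_y,\mathbb P_y$ for a run with fixed parameters and initial state $y+w_{-1}$, where $w_{-1}$ is an independent noise sample. Define
$$F_{\varphi,\eta}(\theta_0,\dots,\theta_{N-1})=\frac1N\sup_{y\in Y_\eta}\mathbb E_yS .$$

**Lemma 4.** The function $F_{\varphi,\eta}$ is continuous on $\Theta^N$. It is a uniform limit of functions $F_{\varphi^i,\eta}$ with $\varphi^i$ simple and of length $N$.

*Proof.* Choose simple plans with common bounds such that $1_{O_j^i}\to1_{O_j}$ almost everywhere, and $\varphi_j^i\to\varphi_j$ almost everywhere on $O_j$. Projections are nonexpansive, so the applied inputs converge for almost every history.

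Let $(y^i,\theta^i)\to(y,\theta)$ in $Y_\eta\times\Theta^N$. The density of $(x_0,\dots,x_N)$ is
$$f(x_0-y^i)\prod_{j<N}f(x_{j+1}-\theta_j^iz_j^i).$$
Translation is continuous in $L^1$. By induction on $j$ and dominated convergence, these densities converge in $L^1$.

The scores, as functions of $(x_0,\dots,x_N)$, converge almost everywhere, because cost and misfit are continuous in the input. They are uniformly integrable by (8). Hence the expected scores converge.

The same argument with $\varphi^i=\varphi$ gives continuity in $(y,\theta)$. Compactness then gives uniform convergence. ∎

Every deterministic admissible controller can be turned into a plan.

**Lemma 5.** Let $\pi$ be deterministic and admissible, and let $h>0$. There are a constant $c_h$ and plans $\varphi^N$ of length $N$ such that, uniformly in the parameters as $N\to\infty$,
$$F_{\varphi^N,\eta}\le\sup_{y\in Y_\eta}\Big\{\mathbb E_y\Big[\frac{\Psi_N}{N}\,1_{\{C_N\le hN\}}\Big]+c_h\,\mathbb P_y(C_N>hN)\Big\}+o(1).\tag{9}$$
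The right side refers to $\pi$.

*Proof.* Follow $\pi$ until the first step $j$ at which its input would give one of the following:

- $C_{j+1}>hN$;
- $j\ge N-\lceil\sqrt N\rceil$ and $\ell_j\le h\sqrt N$.

From that step on, use $\kappa$. Before the switch, the states and inputs are bounded, so this is a plan. Run it and $\pi$ with the same noise. Let $E$ be the noise energy in the last $\lceil\sqrt N\rceil$ steps.

If $\pi$ has $C_N\le hN$, the switch is of the second kind and occurs before time $N$. At the switch, $V(x_j)\le Mh\sqrt N$. The plan's totals then satisfy
$$G\le C_N+Mh\sqrt N+\gamma^2E,\qquad D\ge D_N-E.$$
Its score is thus at most $\Psi_N+O(\sqrt N+E)$.

In every case, (5) bounds the score by $(1+\lambda)L(1+h)N+\gamma^2\sum_{k<N}|w_k|^2$. Use this bound when $C_N>hN$. Since $N^{-1}\sum_{k<N}|w_k|^2\to\omega$ in $L^1$, (9) follows. ∎

A plan need not be robust. We execute it through an *expert* $e=(\varphi,\eta)$. Started at time $s$, the expert keeps the budget
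$$b_k=\sum_{j=s}^{k-1}(\gamma^2d_j^2-g_j).$$
Put $r=\lceil M\ln N\rceil$, so that $\rho^r\le1/N$. The expert first uses $\kappa$ for a delay drawn uniformly from $\{0,\dots,N+r\}$. It then repeats the following *segment* of $N+r+1$ steps.

1. Use $\kappa$ for $r$ steps.
2. Test whether $b_k\ge b_\varphi$ and $V(x_k)\le\eta$. Then use $\kappa$ for one more step.
3. For the next $N$ steps, called the *body*, use the plan if both tests passed, and $\kappa$ otherwise.

**Lemma 6.** The expert is admissible and always keeps $b_k\ge0$. For every fixed parameter sequence, state $x_s\in\mathcal X$ and $H\ge1$,
$$\mathbb E\Big(\sum_{k=s}^{s+H-1}g_k\Big)_+\le\sum_{k=s}^{s+H-1}F_{\varphi,\eta}(\theta_k,\dots,\theta_{k+N-1})+c_1\Big(H\frac{1+\ln N}{N}+\frac{H+V(x_s)}{\eta}\Big)+c_e .\tag{10}$$
Here $c_1$ depends only on $M,\gamma,\omega$, and $c_e$ is independent of $s$, $H$, $x_s$ and the parameter sequence.

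*Proof.* Steps using $\kappa$ do not lower the budget. By (7), a plan lowers it by at most $b_\varphi$. Hence $b_k\ge0$, that is,
$$\sum_{j=s}^{k-1}\ell_j+V(x_k)\le V(x_s)+\gamma^2\sum_{j=s}^{k-1}d_j^2 .\tag{11}$$

Consider the segments completed within the $H$ steps. Call a body a *trial* if both tests passed, *saving* if the budget test failed, and *skipped* otherwise.

At the test preceding the last saving body, the budget is below $b_\varphi$. The earlier saving bodies have therefore added at most
$$b_\varphi+\sum_{\text{trials}}(G-\gamma^2D)_+$$
to the budget. By the second inequality in (4), these bodies and all the trials together contribute at most $\lambda b_\varphi+\sum_{\text{trials}}S$ to $\sum g_k$.

Given the past at its test, a trial starting at time $k$ has expected score at most $NF_{\varphi,\eta}(\theta_k,\dots,\theta_{k+N-1})$. Because of the random delay, a body starts at any given time with probability at most $1/N$. This gives the first term of (10).

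The remaining steps contribute at most $b_\varphi$ plus $\gamma^2$ times their noise energy. We bound the expected energy in four groups.

- The delay and the incomplete final segment give at most $2(N+r+1)\omega$.
- The steps preceding the bodies give at most $(r+1)\omega H/N$.
- Let $E_i$ be the noise energy of body $i$. The last saving body has energy at most $a+\sum_i(E_i-a)_+$. For large $a$, depending only on $N,\eta,f$, the sum has expectation at most $H/\eta$.
- By (11), the values of $V$ at the starts of the segments have expected sum at most $M(V(x_s)+\gamma^2\omega H)$. By (4) and $\rho^r\le1/N$, its values at the tests have expected sum at most $M(V(x_s)+2\gamma^2\omega H)/N$. Dividing by $\eta$ bounds the expected number of skipped bodies. Each has conditional expected energy $N\omega$.

All these bounds are nonnegative. Adding them gives (10). ∎

## V. A universal adaptive controller under polytopic uncertainty

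We use one result on bandits [15, Theorem 3.1]. Consider $I$ rounds and $j$ arms with losses in $[0,1]$. The loss vector may depend on the past but, given the past, is independent of the current choice. Only the chosen loss is observed. Then the Exp3 algorithm has expected total loss at most that of any fixed arm plus $\sqrt{2Ij\ln j}$.

Enumerate the experts with simple plans as $e_1,e_2,\dots$. The controller $\pi^\star$ works in epochs $j=1,2,\dots$, where epoch $j$ has $j^2$ blocks of length $j$. In each epoch, a fresh copy of Exp3 chooses one of $e_1,\dots,e_j$ for each block. That expert is started anew from the current state and incurs the loss
$$\min\Big\{1,\ j^{-5/4}\Big(\sum_{\text{block}}g_k\Big)_+\Big\}.$$
The construction uses neither $f$ nor any information on how the parameters vary.

**Lemma 7.** The controller $\pi^\star$ is admissible and satisfies (11) from the start $s$ of every block. For every fixed parameter sequence, $x_0\in\mathcal X$, plan $\varphi$ of length $N$, and $\eta$, almost surely
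$$J(\pi^\star)\le\limsup_{T\to\infty}\frac1T\sum_{k<T}F_{\varphi,\eta}(\theta_k,\dots,\theta_{k+N-1})+c_2\Big(\frac{1+\ln N}N+\frac1\eta\Big),\tag{12}$$
where $c_2$ depends only on $M,\gamma,\omega$.

*Proof.* The inequalities (11) telescope over blocks, which proves the first claim.

By Lemma 4, we may assume that $(\varphi,\eta)=e_i$ for some $i$. Epoch $j$ ends at time $T_j\sim j^4/4$. Let $\Lambda_j\le j^{13/4}$ be $j^{5/4}$ times the total loss in that epoch.

Define the loss of each arm by running it from the actual state at the start of the block, with that block's noise. The bandit bound applies. For $j\ge i$, the conditional expectation of $\Lambda_j$ at time $T_{j-1}$ is therefore at most the conditional expectation of the sum of the right sides of (10), plus
$$j^{5/4}\sqrt{2j^3\ln j}=o(j^3).$$

The constants $c_e$ add up to $o(j^3)$. By (11), the terms $V(x_s)$ have conditional expected sum at most $M(V(x_{T_{j-1}})+\gamma^2\omega j^3)$. Also, almost surely,
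$$\sum_{l\le j}V(x_{T_{l-1}})\le MC_{T_j}\le M(\gamma^2\omega+o(1))T_j .$$
Since $\sum_jj^{13/2}/T_j^2<\infty$, the martingale strong law shows that $\limsup_jT_j^{-1}\sum_{l\le j}\Lambda_l$ is at most the right side of (12).

It remains to undo the truncation of the losses. By (11), the amount cut off in a block of epoch $j$ is at most $\sum_{\text{block}}(\gamma^2|w_k|^2-j^{1/4})_+$. By the strong law, these amounts total $o(T_j)$. Finally, $C_T\le V(x_0)+\sum_{k<T}g_k$, the cost $C_T$ is nondecreasing, and $T_{j+1}/T_j\to1$. ∎

A competing controller might perform well only by luck, or only from one initial state. In an ergodic environment, such performance can be made certain.

**Lemma 8.** Let $(\theta_k)$ be stationary and ergodic, and let $0$ belong to the support of the noise. Suppose an admissible controller $\pi$, started at rest, has $\limsup_N\Psi_N/N<c$ with positive probability. Then, for any law on $\mathcal X$ of an independent initial state, some deterministic admissible controller has this property almost surely.

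*Proof.* By Fubini's theorem, we may fix the seed of $\pi$. There are $c'<c$ and $b$ such that the event
$$\mathcal E=\Big\{\Psi\Big(\sum_{k=1}^N\ell_k,\ \sum_{k=1}^Nd_k^2\Big)\le c'N+b\ \text{ for all }N\Big\}$$
has positive probability. It is determined by $x_1,x_2,\dots$. For some $\alpha>0$, the set $\mathcal G$ of parameter paths with $\mathbb P(\mathcal E\mid\theta)\ge2\alpha$ has positive probability.

*Starting near rest.* An *attempt* from $x$ runs $\pi$ with the initial state reported as $0$ and with its first input $u_0$ projected onto $\mathcal U(x)$. It *fails* when an inequality in $\mathcal E$ is violated. Failure is observable.

Since $\kappa(0)=0$, we have $\mathcal W\subseteq\mathcal X$, so $\mathcal X$ contains a ball of some radius $r_0>0$. For $t=|x|/r_0\in(0,1)$, convexity gives
$$(1-t)u_0+t\kappa(x/t)\in\mathcal U(x).$$
Thus the projected input tends to $u_0$ as $x\to0$. The law of the next state converges in total variation, uniformly over $\Theta$.

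Consequently, there is $\delta>0$ with the following property. An attempt begun at time $k$, with $V(x_k)\le\delta$ and $(\theta_k,\theta_{k+1},\dots)\in\mathcal G$, never fails with conditional probability at least $\alpha$.

*Finding a good starting time.* Call $k$ *eligible* if $V(x_k)\le\delta$. Extend the noise to negative times and put
$$\zeta_k=\gamma_0^2\sum_{j\ge1}\rho^{j-1}|w_{k-j}|^2 .$$
If $\kappa$ is used from time $s$ on, then $V(x_k)\le\rho^{k-s}V(x_s)+\zeta_k$.

We have $\mathbb P(\zeta_0\le\delta/2)>0$. Indeed, a distant tail of the series is small with probability at least $1/2$, and the finitely many other terms are independently small with positive probability.

The product of an ergodic process and an independent i.i.d. process is ergodic. Hence the times with $\zeta_k\le\delta/2$ and $(\theta_k,\theta_{k+1},\dots)\in\mathcal G$ have a constant density $q>0$. Under $\kappa$, the proportion of the first $I$ eligible times whose parameter future lies in $\mathcal G$ therefore has lower limit at least $q$ as $I\to\infty$.

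*Repeating attempts.* After $j$ failures, $j\ge0$, use $\kappa$ and begin the next attempt at an eligible time whose index is uniform in $\{1,\dots,I_j\}$. By Fatou's lemma, the integers $I_j$ can be chosen successively so that
$$\mathbb P(\text{at least }j+1\text{ failures})\le(1-\alpha q/2)\,\mathbb P(\text{at least }j\text{ failures}).$$
Almost surely some attempt never fails. Subadditivity of $\Psi$ then gives $\limsup\Psi_N/N\le c'$. Fixing the seed again gives a deterministic controller. ∎

We now define two benchmarks. For a fixed parameter sequence $\theta$ and a controller $\pi$, let $C_N(k,x)$ be the $N$-step cost of $\pi$ when it is switched on at time $k$ in state $x$. Its *cost from a typical switch-on time* is
$$J^{\rm on}(\pi;\theta)=\sup_{a>0}\ \liminf_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{k<T}\ \sup_{x\in\mathcal X,\,|x|\le a}\frac{\mathbb E\,C_N(k,x)}N .$$
The controller may be designed with knowledge of $\theta$ and $f$, but it is not told $k$.

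For stationary ergodic parameters, put
$$J_\gamma=\inf\Big\{c:\ \text{some admissible controller started at rest has }\ \mathbb P\big(\limsup_N\Psi_N/N<c\big)>0\Big\}.\tag{13}$$
No gain bound is imposed in (13). The value is finite, as $\kappa$ shows.

**Theorem 1.** Let Assumption 2 hold and $\gamma>\gamma_0$.

*i)* The controller $\pi^\star$ is $\gamma$-robust with $\beta=V$.

*ii)* Under Assumption 1, for every fixed parameter sequence $\theta$, every $x_0\in\mathcal X$ and every deterministic $\gamma$-robust controller $\pi$,
$$J(\pi^\star)\le J^{\rm on}(\pi;\theta)\quad\text{almost surely.}$$

*iii)* Under Assumption 1, let the parameters be stationary and ergodic, and let $0$ belong to the support of the noise. Then
$$J(\pi^\star)\le J_\gamma\le J(\pi)\quad\text{almost surely.}$$
Here $\pi^\star$ starts anywhere in $\mathcal X$, and $\pi$ is any $\gamma$-robust controller, possibly randomized, started at rest.

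*Proof.* *i)* Combine Lemmas 1 and 7.

*ii)* Apply Lemma 5 with $h=\gamma^2\omega+1$. Fix $\eta$ and $\varepsilon>0$. Choose $a$ such that $\mathbb P(|y+w|>a)\le\varepsilon$ for all $y\in Y_\eta$.

By (2), $\mathbb P(C_N>hN)\to0$ uniformly over $|x_0|\le a$ and over parameter sequences. By (6) and (9),
$$F_{\varphi^N,\eta}(\theta_k,\dots,\theta_{k+N-1})\le\sup_{x\in\mathcal X,\,|x|\le a}\frac{\mathbb E\,C_N(k,x)}N+\big((1+\lambda)h+c_h\big)\varepsilon+o(1).$$
Insert this in (12) and take the lower limit in $N$. Then let $\varepsilon\to0$ and $\eta\to\infty$.

*iii)* By (6), a $\gamma$-robust controller has $J(\pi)=\limsup\Psi_N/N$. Hence $J(\pi)\ge J_\gamma$ almost surely, by (13).

For the other inequality, fix $c>J_\gamma$ and $\eta$. Draw $y$ from a distribution that gives positive mass to each point of a countable dense subset of $Y_\eta$. Apply Lemma 8 with initial state $y+w_{-1}$. For the resulting controller and almost every parameter path,
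$$\mathbb P_y(\Psi_N>cN)\to0$$
on that dense subset.

The values at $y$ and $y'$ differ by at most $\|f(\cdot-y)-f(\cdot-y')\|_1$. The convergence is therefore uniform on $Y_\eta$. Lemma 5 with $h=c$, together with (6), gives
$$F_{\varphi^N,\eta}\le c+(\lambda c+c_h)\sup_{y\in Y_\eta}\mathbb P_y(\Psi_N>cN)+o(1).$$
By dominated convergence, the mean of the right side over the parameters tends to $c$.

By Birkhoff's theorem, the time average in (12) equals the mean of $F_{\varphi^N,\eta}$. Let $N\to\infty$, then $\eta\to\infty$, then $c\downarrow J_\gamma$. ∎

**Remark 2.** Part *iii)* identifies $J_\gamma$ with the optimal robust cost. It is therefore independent of the certificate $(V,\kappa,\gamma_0)$: any certificate below level $\gamma$ yields the same long-run performance. By (6), $J_\gamma$ is also at most $(1-\gamma_0^2/\gamma^2)^{-1}$ times the average cost of any admissible controller started at rest, robust or not.

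### A. Comparison with rolling-window controllers

For feedback from a window of states, part *ii)* gives a comparison with the ordinary cost.

**Corollary 1.** In Theorem 1*ii)*, let $f$ be continuous and positive on $\mathbb R^n$. Let $\pi$ be a $\gamma$-robust controller $u_k=\phi(x_k,\dots,x_{k-T^o})$, with $\phi$ Borel and locally bounded, and with $x_j=0$ for $j<0$. Then, on every fixed parameter sequence,
$$J(\pi^\star)\le\limsup_T\mathbb E^\pi C_T/T\quad\text{almost surely.}$$
Both $T^o$ and $\phi$ may be chosen with knowledge of the whole sequence.

*Proof.* Let $\xi_k$ denote the window. Any window $\xi$ can be reached from rest in $T^o+1$ steps, with disturbance energy locally bounded in $\xi$. Hence (2) holds from every initial window, with a locally bounded constant.

Run two copies from windows in a fixed bounded set. Uniformly over the parameters, with probability tending to one, both have cost at most $(\gamma^2\omega+1)N_1$ over their first $N_1$ steps. Both windows then lie in a fixed ball during at least half of those steps.

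Whenever both lie in this ball, their next $T^o+1$ states have joint densities bounded below on the unit ball. The copies can thus be coupled over these steps with probability bounded away from zero. Repeating on disjoint intervals, they merge by time $N_1$ with probability tending to one. Take $N_1=\lceil\sqrt N\rceil$. By (2), their expected $N$-step costs differ by $o(N)$, uniformly over the parameters.

Now consider the actual run of $\pi$. For fixed $a,a'$, conditioning on $\xi_k$ gives
$$\sup_{|x|\le a}\frac{\mathbb E\,C_N(k,x)}N\le\frac1N\,\mathbb E^\pi\sum_{j=k}^{k+N-1}\ell_j+(\gamma^2\omega+1)\,\mathbb P(|\xi_k|>a')+o(1).$$
By (2), the long-run average of the last probability is $O(1/a'^2)$. Average over $k$, then let $N\to\infty$ and $a'\to\infty$. This gives $J^{\rm on}(\pi;\theta)\le\limsup_T\mathbb E^\pi C_T/T$. ∎

### B. Constant parameters

Consider the unconstrained case with every $Z^v$ of full row rank, so that $\Theta$ is the true polytope. Let $p$ be its dimension. Let $\gamma_*$ be the infimum of the levels at which robust controllers exist. By Lemma 2, Theorem 1 applies to every $\gamma>\gamma_*$.

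Let $\theta_k\equiv\theta$. Assume that the noise has a positive density on $\mathbb R^n$, mean zero and covariance $\Gamma$. Define
$$\Delta(z)=\mathbb E\operatorname{dist}^2(\theta z+w,\Theta z).$$
This function is continuous and bounded by $\omega$.

Call a law $\mu$ of $z=(x,u)$ *stationary* if $\theta z+w$, with $w$ independent of $z$, has the same law as $x$. Let $P_\theta$, $K_\theta$ and $\mu_\theta$ be the Riccati matrix, gain and stationary law of the LQR controller for $\theta=[A\;B]$.

**Theorem 2.** Under the assumptions of this subsection, for every $\gamma>\gamma_*$,
$$J_\gamma=\min\Big\{\int\ell\,d\mu:\ \mu\text{ stationary},\ \int\ell\,d\mu\le\gamma^2\!\int\Delta\,d\mu\Big\}.\tag{14}$$
It equals the LQR cost $\operatorname{tr}(P_\theta\Gamma)$ if and only if
$$\operatorname{tr}(P_\theta\Gamma)\le\gamma^2\int\Delta\,d\mu_\theta .\tag{15}$$
If $\Gamma=\sigma^2I$ and $p<n$, then (15) holds for every $\theta\in\Theta$ whenever
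$$\gamma^2\ge\frac n{n-p}\,\gamma_*^2 .\tag{16}$$

*Proof.* We use occupation measures, as in [16].

Run $\pi^\star$ from rest. The empirical laws $\mu_T$ of $z_0,\dots,z_{T-1}$ are almost surely tight, since $C_T/T$ is bounded. Apply the martingale strong law to a countable determining class of bounded continuous functions of $x_{k+1}$. It shows that every limit point $\mu$ is stationary.

Likewise, $D_T/T-\int\Delta\,d\mu_T\to0$. To see this, apply the same law to $d_k^21_{\{|w_k|\le a\}}$, use $d_k\le|w_k|$, and let $a\to\infty$. Since $C_T\le\gamma^2D_T$, lower semicontinuity gives
$$\int\ell\,d\mu\le\min\Big\{J_\gamma,\ \gamma^2\!\int\Delta\,d\mu\Big\}.$$

Conversely, let $\mu$ be feasible in (14), and draw $u$ from its conditional law given $x$. The resulting Markov chain has a positive transition density, so its stationary version is ergodic. Thus
$$C_T/T\to\int\ell\,d\mu,\qquad D_T/T\to\int\Delta\,d\mu$$
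almost surely from Lebesgue-almost every state. The same holds from rest, because $x_1$ has a density. By feasibility, $\Psi_T/T\to\int\ell\,d\mu$. Hence $J_\gamma\le\int\ell\,d\mu$, which proves (14).

For a stationary law of finite cost, the Riccati identity gives
$$\int\ell\,d\mu=\operatorname{tr}(P_\theta\Gamma)+\int(u-K_\theta x)^\top(R+B^\top P_\theta B)(u-K_\theta x)\,d\mu .$$
Only $\mu_\theta$ attains the LQR cost. This proves criterion (15).

Finally, any certificate satisfies $x^\top P_\theta x\le V(x)\le\gamma_0^2|x|^2$. The first inequality follows by summing (3) with $w=0$, and the second from (3) at the origin. Hence $P_\theta\preceq\gamma_*^2I$.

The set $\Theta z-\theta z$ lies in a subspace of dimension at most $p$. For $\Gamma=\sigma^2I$, this gives $\Delta(z)\ge(n-p)\sigma^2$, while $\operatorname{tr}(P_\theta\Gamma)\le n\gamma_*^2\sigma^2$. Thus (16) implies (15). ∎

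## VI. Analytical evaluation

Both examples are unconstrained and have one input, identifying vertex data, $Q=I$, $R=1$ and standard Gaussian noise.

**Example 1 (the factor in (16) is sharp).** Fix $1\le p\le n$ and $t>1$ with $t(n-p)<n$. Choose $a\in(0,1)$ such that $t(n-p)<n(1-a)^2$. With $\mathbf e_i$ the coordinate vectors, let
$$A=aI,\qquad B=\mathbf e_1+\sum_{i\le p}\delta_i\mathbf e_i,\qquad|\delta_i|\le b .$$
The actual plant has $\delta=0$. The controller $u=0$ shows that $\gamma_*\le1/(1-a)$.

The law $\mu_\theta$ does not depend on $b$, and $u\ne0$ almost surely under it. Since
$$\Theta z-\theta z=u\,[-b,b]^p\times\{0\}^{n-p},$$
we have $\int\Delta\,d\mu_\theta\to n-p$ as $b\to\infty$. On the other hand, $\operatorname{tr}P_\theta\ge n$. For large $b$, condition (15) therefore fails at $\gamma^2=t\gamma_*^2$.

Thus no smaller factor works in (16). For $p=n$, no finite factor works.

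**Example 2 (selecting among robust gains can be arbitrarily costly).** For $a\ge1$, take the two-vertex system
$$A=\begin{bmatrix}0&0\\a&0\end{bmatrix},\qquad B=\begin{bmatrix}3a\delta\\a\end{bmatrix},\qquad|\delta|\le1 .$$
It is quadratically stabilized by $K=0$. At the actual value $\delta=0$,
$$P_\theta=\operatorname{diag}\Big(1+\frac{a^2}{1+a^2},\,1\Big).$$
Theorems 1 and 2 give $J(\pi^\star)<3$ at $\gamma=\sqrt2\,\gamma_*$.

Now let $K=[k_1\;k_2]$ make both vertices Schur stable. The closed-loop trace is $3a\delta k_1+ak_2$, and the determinant is $-3a^2\delta k_2$. Hence $a|k_1|<2/3$ and $a|k_2|<1/3$, so $a|Kx|\le|x|$.

Consider any controller that applies such a gain at every step, chosen by any rule. This includes the scheme of [3]. At $\delta=0$, its trajectories satisfy
$$a\,w_{1,k-1}=x_{2,k+1}-au_k-w_{2,k}.$$
Taking long-run root mean squares gives $a\le2\sqrt J+1$. Therefore $J\ge(a-1)^2/4$ almost surely, and the ratio to $J(\pi^\star)$ is unbounded as $a\to\infty$.

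## VII. Conclusions

Given a certificate from vertex data, one controller keeps any larger gain bound and, under the hypotheses of Theorem 1*iii)*, has the least average cost compatible with that bound. Not knowing the law of the parameter variation therefore costs nothing in the long run. For the constant plants of Theorem 2, the remaining price of robustness is set by how much of the noise could be mistaken for parameter variation.

The results give no convergence rate. Unlike the scheme of [3], the controller enumerates plans and uses growing memory. Efficient implementations, noisy vertex data and output feedback are not addressed here.
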